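# Unions of filters and the complexity of choosing with additive preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online shops let customers sort and filter by single attributes, but customers trade attributes off against each other. We determine how many steps it then takes to choose. Fix $d\ge2$ attributes and consider monotone additive utilities with values in $[0,1]$. Results are read from the top, result counts are not shown, and filters can be withdrawn. In the worst case, coming within $\varepsilon$ of the best alternative takes $\varepsilon^{-\alpha+o(1)}$ steps, where $\alpha=d-1$ with ordinary filters, $\alpha=2-2/d$ with unions of ordinary filters, and $\alpha=1$ with nested unions and intersections. Finding the exact optimum among $n$ independent alternatives with well-spread utilities takes $n^{\alpha/(1+\alpha)+o(1)}$ expected steps for the hardest distribution.

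## 1 Introduction

A customer of an online shop can usually filter goods by price and sort them by rating. She usually cannot tell the shop how much she would pay for a better rating. We ask: how quickly can such a customer choose, and which operations make her quicker?

Oliva and Zahn (2018) show that a few sorting and filtering steps suffice for preferences made of cutoffs followed by a lexicographic order. They propose adding a *union* of filters and characterize the additional preferences it expresses. They close by asking which operations are needed for preferences with a given structure. We answer this question quantitatively for monotone additive utility, the standard model of trade-offs.

One might expect unions to be of little use here, since a union of cutoffs does not express a trade-off. In fact they remove the curse of dimensionality from the exponent. The table gives the number of steps, up to subpolynomial factors, for a fixed number $d\ge2$ of attributes.

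| Filters offered | Within $\varepsilon$ of the best, any list | Exact optimum, $n$ random alternatives |
|---|---|---|
| ordinary filters | $\varepsilon^{-(d-1)}$ | $n^{1-1/d}$ |
| unions of ordinary filters | $\varepsilon^{-(2-2/d)}$ | $n^{(2d-2)/(3d-2)}$ |
| nested unions and intersections | $\varepsilon^{-1}$ | $n^{1/2}$ |

Each entry is an upper bound for all monotone additive utilities with values in $[0,1]$, and a lower bound for the hardest case. In the last column the alternatives are independent draws whose utility is not concentrated on short intervals. Their attributes may be correlated. The lower bounds allow adaptive and randomized search.

Thus, with many attributes, ordinary filters save little over scanning the list. With unions, $n^{2/3+o(1)}$ steps suffice for every fixed $d$.

For a shop, the kind of union matters. Unions within one attribute do not improve the exponent. Unions of minimum requirements across attributes give an exponent of order $\sqrt d$ in the first column. Arbitrary unions bring it below two. We also show that unions give an exponent below $\sqrt{2d}+1/2$ for every smooth utility, while some monotone utilities force the exponent $d-1$ on deterministic search even with nested filters.

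The results have two limits. First, we count only interactions with a platform whose results are read from the top and which does not display their number. Second, the bounds are asymptotic, and the subpolynomial factors grow quickly with $d$. They measure what the operations make possible and are not advice for shopping by hand.

**Related literature.** The view that the environment can simplify choice goes back to Simon (1956). Our operations are those of Oliva and Zahn (2018), but our agent may react to what she sees and withdraw filters. Conjunctive and disjunctive screening rules are studied by Gilbride and Allenby (2004) and Hauser et al. (2010). Mandler, Manzini and Mariotti (2012) and Mandler (2015) relate rationality to quick choice by checklists. In our setting the platform restricts the questions that can be asked.

In the database literature, Chaudhuri and Gravano (1999) and Asudeh, Zhang and Das (2016) answer ranking queries through conjunctive range queries. The bound $\varepsilon^{-(d-1)}$ corresponds to the grid of Papadimitriou and Yannakakis (2000). The rate $n^{1-1/d}$ appears in Fagin (1999), for independent attributes and without filters. We know of no earlier determination of the rates with unions.

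Several tools are borrowed. Lemma 3.3 is the scaling argument of Vassilevska and Williams (2009) and Nederlof, van Leeuwen and van der Zwaan (2012). Lemma 3.4 is a version for boxes of the squaring trick of Abboud, Lewi and Williams (2014), which is related to Behrend (1946) and Chandra, Furst and Lipton (1983). Proposition 3.2 adapts a standard construction of shallow threshold formulas (cf. Klawe et al., 1984). The lower bounds use cells in which boxes look like slabs, as in Overmars and Yap (1991), and the coding argument of Paturi, Pudlák and Zane (1999). The main new steps are the construction attaining $2-2/d$ and the matching lower bound.

## 2 Platforms and Search Strategies

An agent faces a list whose contents she does not know. She filters it, sorts it, looks at some results, changes her filters, and eventually picks an item.

### 2.1 Alternatives and preferences

There are $d\ge2$ attributes with finite, totally ordered value sets $V_1,\dots,V_d$. We identify an alternative with its attribute values, so $X=V_1\times\dots\times V_d$. Lists are nonempty and may contain repetitions. Implied constants may depend on $d$, but never on the sizes of the $V_i$.

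**Definition 2.1 (Additive utility).** A utility $u\colon X\to[0,1]$ is *additive* if $u(x)=\sum_i f_i(x_i)$ with each $f_i$ nonnegative and nondecreasing. An entry of a list is *$\varepsilon$-optimal* if no entry exceeds its utility by more than $\varepsilon$.

For an attribute such as price, we order $V_i$ from expensive to cheap.

**Definition 2.2 (Spread lists).** A random list is *$K$-spread* if its $n$ entries are independent draws from a distribution $\mu$ such that $\mu(u\in I)\le K(|I|+1/n)$ for every interval $I$, where $|I|$ is its length.

This is a discrete form of the assumption that utility has a bounded density.

### 2.2 Filters

An *atomic filter* keeps the entries with $x_i\ge v$, or those with $x_i\le v$.

**Definition 2.3 (Platforms).** We consider four platforms, each extending the previous one.

- The *basic* platform offers atomic filters.
- The *disjunctive* platform also offers unions of filters of the form $x_i\ge v$.
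- The *union* platform offers all unions of atomic filters.
- The *general* platform offers all formulas built from atomic filters by unions and intersections.

For instance, "at least four rooms or a garden of at least 100 m²" is available on the disjunctive platform.

A *box* is a product of intervals of the $V_i$. The alternatives rejected by a union of atomic filters form a box. Conversely, any nonempty box other than $X$ is the rejected set of a union of at most $2d$ atomic filters. We say that the filter *excludes* the box.

### 2.3 Strategies

**Definition 2.4 (Strategy).** The agent can perform the following operations.

- *Apply* a filter. This takes one step for each occurrence of an atomic filter in it.
- *Withdraw* an active filter, *sort* stably by an attribute in either direction, or *restart* from the original list. Each takes one step.
- *Read*, in one step. This reveals the next displayed entry or reports that none is left.

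The display consists of the entries passing all active filters, in the order produced by the sorts. After any operation other than a read, reading starts again from the top. The agent learns about the list only by reading, and must choose an entry she has read. A *strategy* selects the operations. It may depend on $u$, on earlier observations and on coin flips.

We will prove lower bounds with exponent $\alpha$ and upper bounds with exponent $\beta$, defined as follows.

| | basic | disjunctive | union | general |
|---|---|---|---|---|
| $\alpha$ | $d-1$ | $\sqrt d/2$ | $2-2/d$ | $1$ |
| $\beta$ | $d-1$ | $\lceil\sqrt{2d}\,\rceil$ | $2-2/d$ | $1$ |

## 3 Choosing Quickly with Additive Preferences

Fix an additive utility and an integer $M\ge2$. Put $z_i=\lfloor Mf_i\rfloor$ and $Z(x)=\sum_i z_i(x_i)$. Then

$$Mu-d<Z\le Mu\le M.\tag{1}$$

In this section $M^{o(1)}$ stands for a factor $2^{O(\sqrt{\log M})}$.

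### 3.1 Displaying the good alternatives

The agent wants to see the entries with $Z\ge t$. She need not see them all at once.

**Definition 3.1 (Schedule).** A *schedule* for $E\subseteq X$ is a fixed sequence of applications and withdrawals, beginning and ending with no active filter, in which some moments are marked. The sets of alternatives passing the filters at the marked moments must have union $E$. The *cost* is the number of steps plus the number of marks.

Concatenating schedules gives a schedule for the union of their sets. We always skip parts of a schedule in which no alternative can pass.

**Proposition 3.2.** On the basic and disjunctive platforms, each set $\{Z\ge t\}$ with integer $1\le t\le M$ has a schedule of cost $O(M^\beta)$. Every $x$ with $Z(x)\le t+d$ passes at $O(1)$ marks.

**Proof.** Partition the attributes into nonempty groups $J_1,\dots,J_{b+1}$, with $|J_j|\le b+1-j$ for $j\le b$ and $|J_{b+1}|=1$. On the basic platform use singletons and $b=d-1$. On the disjunctive platform use the least $b$ with $b(b+1)/2\ge d-1$. In both cases $b\le\beta$.

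Let $Z_j=\sum_{i\in J_j}z_i$. Then $Z\ge t$ if and only if $Z_j\ge t_j$ for all $j$, for some nonnegative integers $t_j$ with sum $t$. For $t_j\ge1$, the condition $Z_j\ge t_j$ says that for every nonnegative integer vector $(w_i)_{i\in J_j}$ with sum $t_j-1$, some $z_i$ exceeds $w_i$. It is therefore imposed by at most $M^{|J_j|-1}$ unions of minimum requirements. For a singleton this is one atomic filter.

Run through $t_1,\dots,t_b$ in nested loops, keeping the filters of the outer loops active. Loop $j$ is executed $O(M^j)$ times, at cost $O(M^{b-j})$ each. In the innermost loop, also impose the remaining requirement $t_{b+1}$ and mark the moment. The total cost is $O(M^b)$.

If $x$ passes at a mark, the nonnegative integers $Z_j(x)-t_j$ have sum $Z(x)-t$. When this sum is at most $d$, there are $O(1)$ possibilities. □

### 3.2 Unions can check a sum

We first replace the inequality by a few equations.

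**Lemma 3.3.** Let $z_1,\dots,z_D\in\{0,\dots,M\}$ and let $t\ge1$ be an integer. Then $\sum_j z_j\ge t$ if and only if

$$\sum_j\lfloor z_j/2^m\rfloor=\lceil t/2^m\rceil+c$$

for some integers $0\le m\le\log_2M$ and $0\le c<D$.

**Proof.** Put $\Delta_m=\sum_j\lfloor z_j/2^m\rfloor-\lceil t/2^m\rceil$. If $\Delta_m\ge0$ for some $m$, then $\sum_j z_j\ge t$.

Conversely, suppose $\Delta_0\ge0$. Since $\Delta_m<0$ whenever $2^m>M$, some $m\le\log_2M$ has $\Delta_m\ge0>\Delta_{m+1}$. For this $m$ we have $\Delta_m\le2\Delta_{m+1}+D+1\le D-1$. □

Next we check an equation by looking at only two of its terms at a time.

**Lemma 3.4.** Fix $D$. Let $h_1,\dots,h_D\colon X\to\{0,\dots,M\}$, where each $h_j$ is constant on the parts of some partition of $X$ into at most $P$ boxes. For every integer $T$, the set $\{\sum_jh_j=T\}$ can be partitioned into $M^{o(1)}$ sets, each obtained from $X$ by excluding at most $D^2P^2$ boxes.

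**Proof.** Let $k=\lceil\sqrt{\log_2(M+1)}\,\rceil$, and let $v_j(x)$ be the vector of the $k$ digits of $h_j(x)$ in base $2^k$. Call $w\in\{0,\dots,D(2^k-1)\}^k$ *admissible* if $\sum_{m=0}^{k-1}w_m2^{km}=T$. Then $\sum_jh_j(x)=T$ if and only if $\sum_jv_j(x)$ is admissible.

Each coordinate of an admissible vector is determined modulo $2^k$ by the earlier ones. So there are at most $D^k$ admissible vectors.

For an admissible $w$ and an integer $D\times D$ matrix $G$ whose entries sum to zero, define

$$W_{w,G}=\{x:\ \langle Dv_i(x)-w,\ Dv_j(x)-w\rangle=G_{ij}\text{ for all }i,j\}.$$

These inner products sum to $D^2\|\sum_jv_j(x)-w\|^2$. Hence $x\in W_{w,G}$ implies $\sum_jv_j(x)=w$, and every solution of the equation lies in exactly one $W_{w,G}$.

The inner products have absolute value at most $kD^24^k$. The number of nonempty sets is therefore at most

$$D^k(2kD^24^k+1)^{D^2}=2^{O(k)}.$$

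Finally, the condition for the pair $(i,j)$ depends only on $h_i(x)$ and $h_j(x)$. It thus fails on a union of at most $P^2$ boxes. □

Applied directly, the lemma gives the exponent $2$. We do better by applying it only to the leading digits and reusing the resulting filters.

**Proposition 3.5.** On the union and general platforms, each set $\{Z\ge t\}$ with integer $1\le t\le M$ has a schedule of cost $M^{\beta+o(1)}$. Every alternative passes at $O(\log M)$ marks.

**Proof.** By Lemma 3.3, the set is a union of $O(\log M)$ sets $\{\sum_iy_i(x_i)=T\}$. Here the $y_i$ are nondecreasing, nonnegative and integer valued, with sum at most $M$. We may assume $0\le T\le M$. It suffices to schedule one such set so that no alternative passes at two marks.

*Union platform.* Put $s=\lceil M^{1/d}\rceil$ and $P=\lfloor M/s\rfloor+1$. Write $y_i=sh_i+r_i$ with $0\le r_i<s$. Each $h_i$ has at most $P$ level sets, and these are boxes. The equation holds if and only if

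$$\sum_ih_i=T'\qquad\text{and}\qquad\sum_ir_i=T-sT'$$

for one of at most $d$ integers $T'$.

For each $T'$, partition $\{\sum_ih_i=T'\}$ by Lemma 3.4. For each part, do the following.

1. Apply the $O(P^2)$ filters that define it.
2. Run through the at most $s^{d-1}$ residue vectors $(r_1,\dots,r_d)$ with sum $T-sT'$. For each, impose $y_i\equiv r_i\pmod s$ for all $i$, mark the moment, and withdraw these additional filters.
3. Withdraw the filters of step 1.

Since $y_i$ is monotone, each congruence in step 2 is imposed by excluding at most $P+1$ intervals of $V_i$. The total cost is

$$M^{o(1)}\,(P^2+s^{d-1}P)=M^{2-2/d+o(1)}.$$

*General platform.* The first $\lceil\log_2(M+1)\rceil$ primes have product greater than $M$, and each is polynomially bounded in $\log M$. The equation holds if and only if it holds modulo each of them. For each such prime $q$ and each residue vector with $\sum_ir_i\not\equiv T\pmod q$, apply the filter "$y_i\not\equiv r_i\pmod q$ for some $i$". This filter is a union of $O(M)$ intervals of single attributes, so it takes $O(M)$ steps. There are polylogarithmically many such filters. Mark the moment when all are active, and then withdraw them. □

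For instance, take $d=3$ and $M=1000$. The agent installs about $100^2$ filters that check everything except the last decimal digits. She then tries $10^2$ combinations of last digits, with about $100$ filters each. The order of magnitude is $10^4$ steps per equation, compared with $10^6$ for a grid of ordinary filters.

### 3.3 From schedules to choices

**Theorem 3.6 (Upper bounds).** On each of the four platforms, and for every additive utility, the following hold.

(i) For every $\varepsilon\in(0,1/2)$, a deterministic strategy finds an $\varepsilon$-optimal entry of every list in at most $\varepsilon^{-\beta-o(1)}$ steps.

(ii) A single deterministic strategy finds an optimal entry of every list. For fixed $K$, it takes at most $n^{\beta/(1+\beta)+o(1)}$ steps in expectation on every $K$-spread list of length $n$.

**Proof.** For $t\le0$, schedule $\{Z\ge t\}=X$ by a single mark.

(i) Running a schedule and reading once at each mark finds an entry with $Z\ge t$, if there is one. Binary search on $t$ therefore finds the largest value $Z^*$ in the list, and an entry attaining it, in $M^{\beta+o(1)}$ steps. By (1), that entry is $d/M$-optimal. Take $M=\lceil d/\varepsilon\rceil$.

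(ii) Proceed in rounds $M=2,4,8,\dots$. In each round, find $Z^*$. Then run the schedule for $t=Z^*-d$, reading the whole display at every mark. Each entry appears at most $C\log M$ times, for a constant $C$. Abandon the round if more than $CM^\beta\log M$ of these reads return entries. Otherwise stop and choose the best entry read. By (1), every optimal entry has $Z\ge Z^*-d$, so this choice is optimal.

Let $N(\delta)$ be the number of $\delta$-optimal entries. By (1), every entry displayed at a mark is $2d/M$-optimal. So round $M$ succeeds if $N(2d/M)\le M^\beta$. In particular the last round $M_0$ is $O(n)$, and the total number of steps is at most $M_0^\beta\,n^{o(1)}$.

Let $M_1\ge2$ be a power of two of order $n^{1/(1+\beta)}$. If $M_0>M_1$, then round $M_0/2\ge M_1$ failed. Thus in every case

$$M_0^\beta\le M_1^\beta+2^\beta N(2d/M_1).$$

Apart from one maximizer, each $\delta$-optimal entry has utility in $[u'-\delta,u']$, where $u'$ is the highest utility among the *other* entries. Independence gives $\mathbb E N(\delta)\le1+K(n\delta+1)$. Hence

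$$\mathbb E M_0^\beta=O(M_1^\beta+n/M_1)=O(n^{\beta/(1+\beta)}).\qquad\square$$

These strategies never sort, and they need only withdraw the most recently applied filter. A back button is enough.

## 4 Limits to Quick Choice

Could sorting, or a cleverer use of what has been read, do better? We show that on the basic, union and general platforms it cannot improve the exponent.

Throughout this section $V_i=\{0,\dots,M\}$, $|x|=\sum_ix_i$ and $u(x)=|x|/(dM)$. Put

$$H=\{x:|x|=M\},\qquad\Lambda=\{x:|x|<M\}.$$

Then $|H|=\binom{M+d-1}{d-1}=\Theta(M^{d-1})$ and $|\Lambda|=(M/d)|H|$. We will hide one alternative from $H$ among many from $\Lambda$.

### 4.1 What a search explores

**Definition 4.1 (Explored set).** Fix a deterministic strategy, stopped before it exceeds $L$ steps. Fix a list $l$ and a position $j$ at which an entry can be inserted. The *explored set* $R$ consists of those $x\in X$ for which an entry $x$ inserted at position $j$ would be read.

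**Lemma 4.2.** The set $R$ is a union of *pieces* $S\cap B$, at most $d+1$ for each read in the run on $l$. Here $S$ is the set of alternatives passing the filters active at that read, and $B$ is a box.

**Proof.** Say that $x$ *interferes* with a read in the run on $l$ if $x\in S$ and either the read reports the end of the display, or the inserted $x$ would precede the entry returned. The runs with and without the insertion agree until the first read with which $x$ interferes. That read returns the inserted entry. So $R$ is the set of alternatives that interfere with some read.

By the normal form of Oliva and Zahn (2018), a sequence of stable sorts orders entries lexicographically by at most $d$ distinct attributes, with ties broken by original position. The alternatives preceding a given entry therefore form one box for each attribute at which they can first differ from it, and possibly one box of ties. For a read that reports the end, take $B=X$. □

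### 4.2 Exploring precisely takes many steps

**Proposition 4.3.** Let $k\ge1$. If $|R\cap H|\ge|H|/2$ and $|R\cap\Lambda|\le k|H|$, then $L=\Omega((M/k)^\alpha)$ on each of the four platforms.

**Proof.** Since $L\ge1$, we may assume $k\le M$. Put $\kappa=\lceil4dk\rceil$. Call $p\in R\cap H$ *shallow* if, for each $i$, fewer than $\kappa$ points of $R$ can be reached from $p$ by lowering coordinate $i$ alone.

For fixed $i$, the points below different members of $H$ in direction $i$ are distinct and lie in $\Lambda$. So at most $dk|H|/\kappa\le|H|/4$ points of $R\cap H$ are not shallow. Hence there are at least $|H|/4$ shallow points.

If a shallow point lies in a product $A_1\times\dots\times A_d\subseteq R$, its $i$th coordinate is among the $\kappa$ smallest elements of $A_i$. Since $d-1$ coordinates determine a point of $H$,

$$\text{a product set inside }R\text{ contains at most }\kappa^{d-1}\text{ shallow points.}\tag{2}$$

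*Basic platform.* Every piece is a product. By (2), $(d+1)L\kappa^{d-1}\ge|H|/4$.

*General platform.* The thresholds used on the first attribute, together with the ends of the boxes $B$, split $V_1$ into $O(L)$ intervals. Membership in $R$ does not change when $x_1$ moves within an interval. The first coordinate of a shallow point is thus among the $\kappa$ smallest in its interval. There are therefore $O(L\kappa M^{d-2})$ shallow points, so $L=\Omega(M/\kappa)$. This also settles the other platforms when $d=2$.

*Union and disjunctive platforms, $d\ge3$.* Every filter now excludes a box. Put $r=1$ on the union platform and $r=\lfloor\sqrt d\rfloor$ on the disjunctive platform, so that $r\le d-2$. Put $m=\lceil d/r\rceil\ge2$. We prove the bound with exponent

$$\gamma=\frac{(m-1)(r+1)}{m+r-1}.$$

This is enough. For $r=1$ we have $\gamma=2-2/d$, which also exceeds $\sqrt d/2$ when $d=3$. On the disjunctive platform with $d\ge4$, we have $m-1\ge\sqrt d-1\ge1$ and $r+1\ge\sqrt d$. The function $ab/(a+b-1)$ is nondecreasing in $a,b\ge1$, so $\gamma\ge\sqrt d/2$.

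*Step 1: cells.* Let $g=\lceil CL^{1/(r+1)}\rceil$ for a large constant $C$. If $g>M$, then $L=\Omega(M^{r+1})$, and we are done because $\gamma\le r+1$.

Otherwise split each $V_i$ into at most $g$ consecutive intervals of length $s=\lceil(M+1)/g\rceil=O(M/g)$, the last possibly shorter. A *cell* is a product of such intervals that meets $H$. It contains at most $s^{d-1}$ points of $H$. The sum of the interval indices of a cell can take at most $d$ values. Consequently,

$$\text{at most }d\,g^{d-1-\nu}\text{ cells have prescribed intervals in }\nu\le d-1\text{ given directions.}\tag{3}$$

A box *cuts* a cell in direction $i$ if its $i$th side contains some, but not all, of the cell's $i$th side. In each direction a box cuts at most two of the intervals.

Call a cell *bad* if some box excluded during the run cuts it in more than $r$ directions, and *good* otherwise. By (3), there are $O(Lg^{d-2-r})$ bad cells. They contain $O(LM^{d-1}/g^{r+1})$ points of $H$, which is at most $|H|/8$ for large $C$. So at least $|H|/8$ shallow points lie in good cells.

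*Step 2: there are few traces.* A *trace* in a cell $Q$ is a nonempty intersection $S\cap B\cap Q$ of a piece with $Q$.

A box that cuts $Q$ in no direction contains $Q$ or misses it. So at any moment, $S\cap Q$ is either empty or equal to $Q$ minus the currently excluded boxes that cut $Q$. The latter set changes only when a filter whose box cuts $Q$ becomes active or inactive. Also, if $B$ does not cut $Q$, a trace $S\cap B\cap Q$ equals $S\cap Q$.

The number of distinct traces in $Q$ is therefore at most one, plus twice the number of filter applications whose box cuts $Q$, plus the number of pieces whose $B$ cuts $Q$. By (3), each box cuts $O(g^{d-2})$ cells. As $g=O(L)$, the total number of traces is

$$O(g^{d-1}+Lg^{d-2})=O(Lg^{d-2}).$$

*Step 3: a trace $A$ in a good cell $Q$ contains $O(\kappa^{m-1}s^{d-m})$ shallow points.* If $r=1$, each excluded box that meets $Q$ restricts at most one coordinate within $Q$. Then $A$ is a product, and (2) applies.

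On the disjunctive platform, $A$ is a box $B'\subseteq Q$ minus some downward closed boxes $O$ that meet $Q$. The box $B'$ accounts for $B$ and the active atomic filters. Within $Q$, membership in $O$ depends only on the set $I(O)$ of directions in which $O$ cuts $Q$, and $|I(O)|\le r$.

Fix a shallow $p\in A$. Let $\lambda_i$ be the least value to which $p_i$ can be changed while staying in $A$. All values from $\lambda_i$ to $p_i$ stay in $A$, so $0\le p_i-\lambda_i<\kappa$.

If $\lambda_i$ is the lower end of the $i$th side of $B'$, put $I_i=\{i\}$. Otherwise, changing $p_i$ to $\lambda_i-1$ enters some $O$, and we put $I_i=I(O)$. This set contains $i$, and the same $O$ excludes all smaller values.

Given an ordering of the directions, call $i$ *forced* if it comes last within $I_i$. For a forced $i$, the earlier coordinates of $p$ determine $\lambda_i$. Indeed, $\lambda_i$ is the least value in the $i$th side of $B'$ that is not excluded by any $O$ for which $I(O)$ contains only $i$ and earlier directions.

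In a random ordering, each direction is forced with probability at least $1/r$. So some ordering has at least $m$ forced directions. The last direction is always forced. We can now describe $p$ by:

- this ordering and $m$ forced directions including the last, with $O(1)$ possibilities;
- the other $d-m$ coordinates, with at most $s^{d-m}$ possibilities;
- the differences $p_i-\lambda_i$ in the chosen forced directions other than the last, with at most $\kappa^{m-1}$ possibilities.

The coordinates are recovered in order, the last from $|p|=M$. This proves Step 3.

Together, the three steps give

$$M^{d-1}=O\big(Lg^{d-2}\kappa^{m-1}(M/g)^{d-m}\big).$$

Hence $(M/\kappa)^{m-1}=O(Lg^{m-2})=O(L^{(m+r-1)/(r+1)})$, that is, $L=\Omega((M/\kappa)^\gamma)$. □

**Remark 4.4.** The argument for the basic platform uses only that the filters define product sets. It still applies if the agent may select an arbitrary subset of the values of one attribute in a single step. Unions must combine different attributes to improve the exponent.

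### 4.3 Matching lower bounds

An agent who explores much of $\Lambda$ has to read many inferior entries. This turns Proposition 4.3 into a bound on strategies.

**Proposition 4.5.** Draw $n-1$ entries independently and uniformly from $\Lambda$. Insert a uniform element of $H$ at a uniform position. If a strategy reads the inserted entry within $L$ steps with probability at least $2/3$, then

$$L=\Omega\big(\min\{M^\alpha,\ n^{\alpha/(1+\alpha)}\}\big).$$

**Proof.** The $n-1$ entries, the position and the coin flips determine an explored set $R$. By assumption, $\mathbb E|R\cap H|\ge2|H|/3$. So $|R\cap H|\ge|H|/2$ with probability at least $1/3$.

Suppose instead that the inserted entry is uniform in $\Lambda$. The resulting list is then independent of the insertion position, and at most $L$ of its $n$ entries are read. The inserted entry is thus read with probability at most $L/n$. In other words,

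$$\mathbb E|R\cap\Lambda|\le\frac Ln|\Lambda|=\frac{ML}{dn}|H|.$$

Put $k=\max\{1,\,4ML/(dn)\}$. By Markov's inequality, $|R\cap\Lambda|>k|H|$ has probability at most $1/4$. Some outcome therefore satisfies both hypotheses of Proposition 4.3. If $k=1$, we get $L=\Omega(M^\alpha)$. Otherwise we get $L=\Omega((n/L)^\alpha)$. □

**Theorem 4.6 (Lower bounds).** On each of the four platforms, the following hold.

(i) For every sufficiently small $\varepsilon$, there are value sets and an additive utility for which every strategy that is $\varepsilon$-optimal with probability at least $2/3$ on each list takes $\Omega(\varepsilon^{-\alpha})$ steps in the worst case.

(ii) For every $n\ge2$, there are value sets, an additive utility and a $d^2$-spread list of length $n$ on which every strategy that finds an optimal entry with probability at least $9/10$ takes $\Omega(n^{\alpha/(1+\alpha)})$ steps in expectation. This holds even if the agent knows $n$ and the distribution.

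**Proof.** (i) Take $M=\lfloor1/(2d\varepsilon)\rfloor$. In the lists of Proposition 4.5, only the inserted entry is $\varepsilon$-optimal. Apply that proposition with $n\ge M^{1+\alpha}$.

(ii) Take $M=d(n-1)$, and let $\mu$ be uniform on $H\cup\Lambda$. Then $\mu(H)=1/n$, and no utility level has greater probability. An interval $I$ contains at most $dM|I|+1$ levels, so the list is $d^2$-spread.

Let $L$ be $100$ times the expected number of steps. The strategy fails or exceeds $L$ steps with probability at most $0.11$. Exactly one entry lies in $H$ with probability $(1-1/n)^{n-1}>1/e$. Conditional on this event, the list is distributed as in Proposition 4.5. That entry is then read within $L$ steps with probability at least $1-0.11e>2/3$. The proposition gives the bound. □

Theorems 3.6 and 4.6 together establish the table in the introduction. They also show that the exponent of the disjunctive platform has order $\sqrt d$.

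### 4.4 No withdrawals means more steps

In Oliva and Zahn (2018), a procedure is applied to the original list and paid for in full. Suppose, accordingly, that the agent must work in *sessions*: she restarts, applies filters and sorts, and then only reads until the next restart.

**Proposition 4.7.** Let $d\ge3$. For strategies that work in sessions on the union platform, Theorem 3.6 holds with $\beta=2$. Theorem 4.6 holds with $\alpha=2$, up to a logarithmic factor.

**Proof.** For the upper bounds, apply Lemma 3.4 directly to the equations of Lemma 3.3, with $P=M+1$. Each of the $M^{o(1)}$ resulting sets is built in its own session, in $O(M^2)$ steps. The proof of Theorem 3.6 is unchanged.

For the lower bounds, keep the hypotheses and notation of Proposition 4.3, and consider a session of $L_0$ steps. Its reads share one display, so the at most $d+1$ pieces of its last read cover all its pieces.

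Start with one dyadic cube containing $X$. Halve a cube in every direction whenever it meets $H$, its side exceeds $\kappa$, and a box excluded in the session cuts its intersection with $X$ in two or more directions. By (3), this happens to $O(L_0(M/\kappa)^{d-3})$ cubes at each of $O(\log 2M)$ scales.

A final cube meeting $H$ either has side at most $\kappa$ or meets each of these pieces in a product. In both cases it contains $O(\kappa^{d-1})$ shallow points explored in the session. Summing over sessions gives

$$M^{d-1}=O\big(L(M/\kappa)^{d-3}\kappa^{d-1}\log 2M\big).$$

So $L=\Omega((M/k)^2/\log 2M)$. The proofs of Proposition 4.5 and Theorem 4.6 now apply with this bound. □

The bounded exponent thus comes from unions. Withdrawing filters improves it from $2$ to $2-2/d$.

## 5 More General Preferences

Lemma 3.4 does not require each term to depend on a single attribute. Unions therefore also help when attributes interact.

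**Theorem 5.1 (Smooth utilities).** Let $V_i\subseteq[0,1]$, and let $u$ be the restriction of a fixed $C^r$ function on $[0,1]^d$, where $r\ge2$ is an integer. On the union platform, a deterministic strategy finds an $\varepsilon$-optimal entry of every list in at most $\varepsilon^{-(d/r+r/2)-o(1)}$ steps. The constants may depend on $r$ and on the function. For a $C^\infty$ function, taking $r=\lceil\sqrt{2d}\,\rceil$ gives an exponent below $\sqrt{2d}+1/2$.

**Proof.** Partition $[0,1]^d$ into $O(M^{d/r})$ cubes of side at most $M^{-1/r}$. Each can be selected by at most $2d$ atomic filters. On a cube, $u$ differs by $O(1/M)$ from its Taylor polynomial of degree $r-1$ at a corner.

Consider a term of this polynomial of degree $j\ge1$. It involves at most $j$ attributes. Split each of the corresponding sides of the cube into $\lceil M^{1-j/r}\rceil$ equal parts. This gives $O(M^{j(1-j/r)})=O(M^{r/4})$ boxes. On each of them the term varies by $O(M^{-j/r}M^{j/r-1})=O(1/M)$.

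After rounding and shifting the terms, $Mu$ equals a constant plus $\sum_{i=1}^Dz_i$ on the cube, up to an error $O(1)$. Here $D$ is bounded, and each $z_i$ takes integer values between $0$ and $O(M)$. Each $z_i$ is also constant on the parts of a partition into $O(M^{r/4})$ boxes.

Lemmas 3.3 and 3.4, with binary search, maximize this sum over the entries in the cube in $M^{r/2+o(1)}$ steps. Do so for every cube and choose the best entry found. It is $O(1/M)$-optimal, so $M$ of order $1/\varepsilon$ suffices. □

On the basic platform, the average of the attributes already requires the exponent $d-1$, by the proof of Theorem 4.6. Some structure such as additivity or smoothness is needed for the improvement, however. Monotonicity alone is not enough.

**Proposition 5.2.** For every sufficiently small $\varepsilon$, there are value sets and a strictly increasing utility $u\colon X\to[0,1]$ with the following property. Every deterministic strategy that is $\varepsilon$-optimal on all lists takes $\Omega(\varepsilon^{-(d-1)}/\log(1/\varepsilon))$ steps in the worst case, even on the general platform.

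**Proof.** Use $X$ and $H$ from Section 4, with $M=\Theta(1/\varepsilon)$ and $1/(2dM+1)>\varepsilon$. For $W\subsetneq H$, put

$$u_W(x)=\frac{2|x|+\mathbf 1_W(x)}{2dM+1}.$$

Suppose each $u_W$ has a strategy of at most $L$ steps. Run it on a list enumerating $H\setminus W$, and let $R$ be the explored set for insertion at the end.

An inserted element of $W$ would be the only $\varepsilon$-optimal entry, so $W\subseteq R$. If $x\in R\cap(H\setminus W)$, its original copy precedes the inserted one, so it is read in the run. Thus $W$ is $R\cap H$ minus the entries read.

By the proof of Lemma 4.2, the record of operations and answers determines $R$, and hence $W$. This record can be written in $O(L\log(LM))$ bits. There are $2^{|H|}-1$ sets $W$, so $L\log(LM)=\Omega(M^{d-1})$. □

## 6 Conclusion

For monotone additive preferences, we have determined the exponent of the cost of choice with ordinary filters, with their unions, and with nested filters. Unions and nested filters can define the same sets, as Oliva and Zahn observe, but for $d\ge3$ they differ polynomially in cost. With many attributes, most of the gain already comes from unions, which lower the exponent for $\varepsilon$-optimal choice from $d-1$ to $2-2/d$.

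Three questions remain open. We have located the exponent of the disjunctive platform only up to a constant factor. We do not know whether the order $\sqrt d$ is necessary for smooth utilities on the union platform. Finally, a shop that displays exact result counts gives the agent more information. Our upper bounds remain valid there, but our lower bounds do not cover that case.
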